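# When Does Motion Invariance Cost Information? A Dichotomy for Stationary Textures under Affine Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Betti, Gori and Melacci learn visual features by minimizing an action that rewards information and penalizes change along the optical flow. We ask whether these requirements conflict regardless of the network, and we answer for single-frame features of stationary ergodic textures with finite second moments under random affine motion.

Suppose that the law of the texture is invariant under area-preserving linear maps, as for white noise or Poisson dots, and that the motion is isotropic with strain rate $s$. Then the infimum of the ratio of motion penalty to variance is exactly $s^2/2$, over differentiable networks of any depth with time-dependent weights. For every other texture, two-layer networks carry nearly maximal information at an arbitrarily small penalty, provided that the views have axis ratio at most $1.14$. This bound does not depend on the texture, cannot be raised to $1.30$ for constant weights, and is unnecessary when the pixels have finite variance.

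The main tool is an approximation theorem, which says that only the symmetries of a texture link the responses of a network to its different views. The networks depend on the texture, and we do not bound their size.

## 1. Introduction

A feature that describes what is seen at a pixel should keep its value while the pixel moves. It should also distinguish one pixel from another. Betti, Gori and Melacci [1] combine these requirements in their *cognitive action*, and argue that the first subsumes invariance to rotation, scale and deformation. In their experiments, a large weight $\lambda_M$ on the motion term destroys the information. On two of their three clips, the mutual information of the first layer falls from above $0.4$ to $0.01$ at $\lambda_M=100$. It is natural to wonder whether a sufficiently rich network could always avoid such a loss.

We show that the answer is decided by the symmetry group of the texture. A deformation that changes the statistics of the image can be detected and compensated. A deformation that preserves them cannot be detected, and the feature has to be insensitive to it. This is compatible with carrying information exactly when the relevant deformations generate a solvable group.

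The closest negative results concern exact invariance on all images. Jansson et al. [2] exclude nontrivial scale- or shear-invariant features for continuous networks with bounded receptive fields. Sergeant-Perthuis et al. [3] show that Lipschitz operators on $L^p$ commuting with all diffeomorphisms are pointwise. Neither result says how small a penalty can be. In the other direction, stability theorems [4–6] bound the response of particular architectures to deformations. The ratio that we minimize is the objective of slow feature analysis [7], studied for transformation groups and quadratic features in [8]. To our knowledge, its optimum over all networks under deforming motion had not been determined.

The idea of estimating a deformation from texture and undoing it comes from affine shape adaptation and shape from texture [9, 10]. We show that it works up to symmetry for every texture, with no isotropy or mixing assumption. Our lower bounds use the spectral argument behind relative property (T) for $\mathrm{SL}_2\ltimes\mathbb R^2$ [11, 12]. In that language Lemma 2 and Proposition 2 are essentially known, and we include their short proofs. The main contributions are Theorems 1–4.

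Section 2 raises four questions, and Section 3 gives the setting and the main theorem. Section 4 collects the tools, and Section 5 contains the proof. Section 6 treats the cognitive action, single layers and non-affine flows. Section 7 returns to the questions.

## 2. Inquiring about motion invariance

**Q1.** *Does motion invariance have a price that no network can avoid?*
A loss of information at large $\lambda_M$ might be due to the architecture or to the optimizer. It might also be a property of the action itself.

**Q2.** *What does motion invariance enforce?*
It is meant to replace supervision, so one would like to know which functions of the image it excludes.

**Q3.** *Does invariance to small motions extend to large deformations?*
The motion term is infinitesimal, while its purpose is recognition across very different views.

**Q4.** *Should every layer be invariant?*
In [1] the layers are trained one at a time, with the motion term imposed on the linear activations of each.

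## 3. Main results

**Textures.** Let $\Omega$ be the space of $\mathbb R^m$-valued distributions on the plane, with the $\sigma$-algebra generated by the maps $C\mapsto\langle C,\varphi\rangle$, $\varphi\in C_c^\infty$. Distributions allow the scene to have detail finer than any filter. Write $\tau_xC=C(x+\cdot)$, and $\chi C=C\circ\chi^{-1}$ for an orientation-preserving diffeomorphism $\chi$.

A *texture* is a probability measure $\mu$ on $\Omega$, other than a point mass, that is invariant and ergodic under translations and for which $\varphi\mapsto\langle C,\varphi\rangle$ is continuous into $L^2(\mu)$. For functions on $\Omega$, the norm and the variance refer to $\mu$, with squares summed over components.

Let $G=\mathrm{GL}_2^+(\mathbb R)$. We call $g\in G$ a *view*, and its *axis ratio* $\kappa(g)\ge1$ is the ratio of its singular values. The *symmetry group* of the texture is
$$H=\{\gamma\in G:\ \gamma\mu=\mu\}.$$
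The texture is *equiaffine* if $H\supset\mathrm{SL}_2(\mathbb R)$. White noise and Poisson dots are examples.

**Features.** A function $Z$ on $\Omega$ gives the activation $Z(\tau_xC)$ at pixel $x$. A *feature* is a family of measurable maps $Z_t:\Omega\to\mathbb R^n$, $t\in[0,T]$, such that $(t,g)\mapsto Z_t\circ g$ is $C^1$ into $L^2(\mu)$. This includes differentiable convolutional networks of any depth, with weights varying smoothly in time (Lemma 1). As in [1], the probabilities of the $n$ symbols are $\Phi=\sigma(Z)$, where $\sigma$ is the softmax.

A *two-layer network* has constant weights and components in
$$\mathcal T=\operatorname{span}\{\cos(\langle C,\varphi\rangle+b):\ \varphi\in C_c^\infty,\ b\in\mathbb R\}.$$

**Motion.** A *motion* is a random $C^1$ path $g_t$ in $G$, independent of $C$, with $g_t$, $g_t^{-1}$ and $\dot g_t$ bounded by a deterministic constant. The randomness represents differently moving surface patches that share the same weights. On a patch the video is $g_tC$, and the optical flow is $v=A_tx$, where
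$$A_t=\dot g_tg_t^{-1}=\delta I+\omega\begin{pmatrix}0&-1\\1&0\end{pmatrix}+s_1E_1+s_2E_2,\qquad E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The motion is *isotropic with strain rate* $s>0$ if, for every $t$:

- $(RA_tR^{-1},\det g_t)$ has the law of $(A_t,\det g_t)$ for every rotation $R$;
- $\mathbb E[s_1^2+s_2^2\mid\det g_t]=s^2$.

An example is $g_t=R_t\operatorname{diag}(e^a,e^{-a})R_t^{-1}$, where $R_t$ rotates at speed $\nu$ from a uniform initial angle. Here $\kappa=e^{2a}$ and $s=\nu\sinh 2a$, so any strain rate is compatible with a small axis ratio.

**The action.** Since $\tau_{gy}g=g\tau_y$, the activation at the moving pixel $g_ty$ is $Z_t(g_t\tau_yC)$. Its time derivative is the derivative $\partial_t+v\cdot\nabla$ penalized in [1]. By stationarity we take $y=0$. For a positive continuous weight $h$ of integral one, set
$$\mathcal M(Z)=\int_0^Th(t)\,\mathbb E\Big\|\frac d{dt}(Z_t\circ g_t)\Big\|^2dt,\qquad \mathcal V(Z)=\int_0^Th(t)\,\mathbb E\operatorname{Var}(Z_t\circ g_t)\,dt,$$
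where $\mathbb E$ averages over the motion. Then
$$\mathcal A(Z)=-\tfrac12\mathcal V(\Phi)+\tfrac{\lambda_M}2\mathcal M(Z)$$
is the softmax action of [1], with $\lambda_C=1$, with entropies computed within each frame of each patch, and without the parsimony terms. The quantity $\mathcal V(\Phi)$ is the quadratic mutual information of [1]. It is at most $1-1/n$, the value for $n$ equiprobable symbols determined by the image.

**Theorem 1.** *Let $\mu$ be a texture.*

*(a) If $\mu$ is equiaffine and the motion is isotropic with strain rate $s$, every feature satisfies*
$$\mathcal M(Z)\ge\frac{s^2}2\,\mathcal V(Z).$$
*The constant is optimal among two-layer networks. For area-preserving motions it is also optimal among linear filters.*

*(b) Suppose that $\mu$ is not equiaffine, and consider any motion with $\kappa(g_t)\le1.14$. For all $n\ge2$ and $\varepsilon>0$ there is a two-layer network with*
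$$\mathcal M(Z)\le\varepsilon,\qquad\mathcal V(\Phi)\ge1-\tfrac1n-\varepsilon.$$
*The bound on $\kappa$ is unnecessary if $H$ is solvable. This holds whenever $C$ is a function whose pixel values have finite variance.*

*(c) Part (b) becomes false if $1.14$ is replaced by $\sqrt{5/3}=1.29\ldots$*

Thus, for isotropic motions with $\kappa\le1.14$, the infimum of $\mathcal M/\mathcal V$ takes only the two values $0$ and $s^2/2$ as the texture varies. This range of views allows all rotations, any bounded zoom, and the foreshortening of a plane slanted by up to $28^\circ$.

## 4. Driving principles

**Regularity.** A *network* is built in finitely many steps from:

- linear filters $\langle C,\varphi\rangle$ with $\varphi\in C_c^\infty$;
- pointwise layers $f(WF+b)$, with $f$ Lipschitz and $C^1$;
- convolutional layers $\int w(x)F(\tau_xC)\,dx$ with $w\in C_c^\infty$.

**Lemma 1.** *Let $\chi_p$ be orientation-preserving diffeomorphisms of the plane, with $\chi_p(z)$ smooth in $(p,z)$ and $p$ finite-dimensional. For every network $F$, the map $p\mapsto F\circ\chi_p$ is $C^1$ into $L^2(\mu)$. This remains true if $\varphi,w,W,b$ depend smoothly on $p$, with locally bounded supports.*

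*Proof.* See Appendix A. ∎

The space $\mathcal T$ is an algebra, stable under translations and under $G$. By uniqueness of characteristic functions, it is dense in $L^2(\mu)$ and separates probability measures. With Lemma 1, this shows that $H$ is closed, and that $H$ and the translations act continuously on $L^2(\mu)$ by isometries. We write $d\gamma$ for a left Haar measure on $H$.

**Power spectra.** For $\Psi\in L^2(\mu)$, define the measure $S_\Psi$ by
$$\operatorname{Cov}(\Psi\circ\tau_x,\Psi)=\int e^{ik\cdot x}\,dS_\Psi(k).$$
Its mass is $\operatorname{Var}\Psi$, and by ergodicity it has no atom at $0$. By Stone's theorem, $S_\Psi(B)=\|\Pi(B\setminus\{0\})\Psi\|^2$ for a projection-valued measure $\Pi$. Hence, for disjoint Borel sets $B_j$,
$$\sum_j\Big(\sqrt{S_\Psi(B_j)}-\sqrt{S_{\Psi'}(B_j)}\Big)^2\le\|\Psi-\Psi'\|^2.\tag{1}$$
The identity $\gamma\tau_x=\tau_{\gamma x}\gamma$ gives
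$$S_{\Psi\circ\gamma}=(\gamma^{\mathsf T})_*S_\Psi\qquad(\gamma\in H).\tag{2}$$

**Solvability.** The next two lemmas identify the symmetries to which a nonconstant function can be almost insensitive.

**Lemma 2.** *Let $\Gamma$ be a subgroup of $H$. Suppose that $\operatorname{Var}\Psi_j=1$ and $\|\Psi_j\circ\gamma-\Psi_j\|\to0$ for each $\gamma$ in a generating set of $\Gamma$. Then $\Gamma$ is solvable.*

*Proof.* Project $S_{\Psi_j}$ to the projective line and take a weak limit point. By (1) and (2), it is a probability measure invariant under $\Gamma^{\mathsf T}$. Furstenberg's lemma [13, §3.2] says that a subgroup of $\mathrm{PSL}_2(\mathbb R)$ preserving such a measure is relatively compact, unless the measure is carried by at most two points. Thus, modulo scalars and up to conjugacy, $\Gamma^{\mathsf T}$ consists of rotations, is triangular, or has a diagonal subgroup of index at most two. ∎

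**Lemma 3.** *Let $\Gamma$ be an open solvable subgroup of $H$, and let $L\subset\Gamma$ be compact. Given $n$, $\varepsilon>0$ and finitely many events $B\subset\Omega$, there is a measurable $Y:\Omega\to\{1,\dots,n\}$ such that*
$$\int_L\mu(Y\circ\gamma\ne Y)\,d\gamma\le\varepsilon,\qquad\Big|\mu(B\cap\{Y=i\})-\frac{\mu(B)}n\Big|\le\varepsilon$$
*for all $i$ and all the given events.*

*Proof.* See Appendix B. ∎

**Two inequalities.** Let $\alpha<2$, $\beta=1-\alpha/2$ and $u\in H^1_{\rm loc}(\mathbb R^2\setminus\{0\})$. When both sides are finite, we have Hardy's inequality
$$\int|k|^{2-\alpha}|\nabla u|^2\,dk\ \ge\ \beta^2\int|k|^{-\alpha}|u|^2\,dk.\tag{3}$$
Indeed, put $w(r,\theta)=e^{\beta r}u(e^r\cos\theta,e^r\sin\theta)$. The right side is $\beta^2\|w\|_2^2$. The radial part of the left side is
$$\|\partial_rw-\beta w\|_2^2=\|\partial_rw\|_2^2+\beta^2\|w\|_2^2.$$
Taking $w=w_0(r/N)$ with $w_0\in C_c^\infty(\mathbb R)$ and $N\to\infty$ shows that (3) is sharp on radial test functions.

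The Jacobian of the softmax is the symmetric matrix $\operatorname{diag}(\Phi)-\Phi\Phi^{\mathsf T}$. Its quadratic form at $x$ is the variance of the coordinates of $x$ under $\Phi$, which is at most $(\max x_i-\min x_i)^2/4\le|x|^2/2$. So $\sigma$ is $\frac12$-Lipschitz, and
$$\mathcal V(\Phi)\le\tfrac14\mathcal V(Z).\tag{4}$$

## 5. Laws of invariant features

**Responses to different views.** For a time-independent scalar feature $F$, write $F^\sharp(g)=F\circ g$. This map belongs to
$$\mathcal E=\{u\in C^1(G;L^2(\mu)):\ u(g\gamma)=u(g)\circ\gamma\ \text{ for all }g\in G,\ \gamma\in H\}.$$
We give $\mathcal E$ the seminorms $\|u\|_K=\sup_{g\in K}(\|u(g)\|+\|du(g)\|)$, for compact $K\subset G$. The next theorem says that any prescription of responses compatible with the symmetries can be approximately realized.

**Theorem 2.** *For every texture, $\{F^\sharp:F\in\mathcal T\}$ is dense in $\mathcal E$.*

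*Proof.* Let $\mathcal F$ be its closure. For $F\in\mathcal T$, the function $m_F(g)=\int F\circ g\,d\mu$ is $C^1$ on the manifold $G/H$.

*Step 1: $m_F\mathcal F\subset\mathcal F$.* Fix $w\in C_c^\infty$ with integral one, and define the pooled response
$$p_R(g)=\int w(x)\,F\circ\tau_{Rx}\circ g\,dx.$$
For $F_1\in\mathcal T$, the product $p_RF_1^\sharp$ lies in $\mathcal F$. Indeed, its Riemann sums come from the algebra $\mathcal T$, and they converge in $\mathcal E$ by Lemma 1.

The substitution $x=gy$ gives $p_R(g)=T_R(w_g,F^\sharp(g))$, where
$$w_g(y)=w(gy)\det g,\qquad T_R(w,\Psi)=\int w(y)\,\Psi\circ\tau_{Ry}\,dy.$$
The bilinear maps $T_R$ have norm at most one on $L^1(\mathbb R^2)\times L^2(\mu)$. By the Riemann–Lebesgue lemma and $S_\Psi(\{0\})=0$, they converge pointwise to $\int w\cdot\int\Psi\,d\mu$ as $R\to\infty$. The convergence is therefore uniform on compact sets. Both $g\mapsto w_g$ and $F^\sharp$ are $C^1$, so the Leibniz rule gives $\|p_R-m_F\|_K\to0$.

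The functions $F_1^\sharp$ and $p_R-m_F$ are uniformly bounded, and the partial derivatives of $F_1^\sharp$ on $K$ form a compact subset of $L^2(\mu)$. Hence $\|(p_R-m_F)F_1^\sharp\|_K\to0$. Thus $m_FF_1^\sharp\in\mathcal F$, and the claim follows by continuity.

*Step 2: $C^1(G/H)\,\mathcal F\subset\mathcal F$.* We use Nachbin's theorem [14]. A unital algebra of real $C^1$ functions on a manifold is dense, for $C^1$ convergence on compact sets, if it separates points and its differentials have no common nonzero null vector.

The $m_F$ separate the points of $G/H$, because $\mathcal T$ separates the measures $g\mu$. Suppose that $\frac d{dr}m_F(ge^{rB})|_{r=0}=0$ for all $F\in\mathcal T$. Replacing $F$ by $F\circ(e^{r_0B}g^{-1})$ shows that $r\mapsto m_F(e^{rB})$ has zero derivative at every $r_0$. So $e^{rB}\in H$ for all $r$, and the tangent vector vanishes in $G/H$. Nachbin's theorem and Step 1 prove the claim.

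*Step 3: $\mathcal F=\mathcal E$.* We use the averaging operator from the theory of induced representations [15, Ch. 6]:
$$Q\xi(g)=\int_H\xi(g\gamma)\circ\gamma^{-1}\,d\gamma,\qquad\xi\in C_c^1(G;L^2(\mu)).$$
It takes values in $\mathcal E$, and it is continuous for $C^1$ convergence with supports in a fixed compact set. If $\eta\in C_c^1(G)$ is scalar, then $Q\eta\in C^1(G/H)$.

For $a,\eta\in C_c^1(G)$ and $F\in\mathcal T$, put $\xi_\eta(g)=\int_Ga(gl^{-1})\eta(l)F^\sharp(l)\,dl$. Since $G$ is unimodular, the substitution $q=g\gamma l^{-1}$ gives
$$Q\xi_\eta(g)=\int_Ga(q)\,(Q\eta)(q^{-1}g)\,(F\circ q^{-1})^\sharp(g)\,dq.$$
By Step 2 this belongs to $\mathcal F$. As $\eta$ runs through an approximate identity, $\xi_\eta$ tends to the map $g\mapsto a(g)F$. Hence $Q(aF)\in\mathcal F$.

Projecting onto an increasing sequence of finite-dimensional subspaces of $\mathcal T$ with dense union, we approximate any $\xi$ in $C^1$ by finite sums $\sum a_jF_j$, without enlarging its support. So $Q\xi\in\mathcal F$ for every $\xi$.

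Finally, given a compact $K$ and a neighbourhood $U$ of it, there is $a\in C_c^\infty(U)$ with
$$Qa=1\quad\text{near }K.\tag{5}$$
To construct it, take $a_0\ge0$ in $C_c^\infty(U)$, positive on $K$. Set $a=a_0\,\psi(Qa_0)$, where $\psi$ is smooth and $\psi(r)=1/r$ for $r\ge\frac12\min_KQa_0$. For $u\in\mathcal E$, the element $Q(au)=(Qa)u$ of $\mathcal F$ then agrees with $u$ near $K$. ∎

**Invariance over a range of views.** For a nonempty compact $K\subset G$ and $\Psi\in L^2(\mu)$, let
$$d_K(\Psi)=\inf_{F\in\mathcal T}\|F^\sharp-\Psi\|_K,$$
where $\Psi$ is regarded as a constant map on $G$. This is small when one network returns nearly the value $\Psi(C)$ on every view $gC$, $g\in K$, with a small derivative. By Theorem 2, allowing all time-independent features does not change the infimum.

Let $\Gamma_K$ be the subgroup generated by the identity component of $H$ and by $H\cap K^{-1}K$. It is open and closed in $H$.

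**Theorem 3.** *For every texture and every such $K$:*

*(a) $d_K(\Psi)=0$ if and only if $\Psi$ is $\Gamma_K$-invariant.*

*(b) If $\Gamma_K$ is solvable, then for all $n$, $\varepsilon>0$ and finitely many events $B$ there is $Y:\Omega\to\{1,\dots,n\}$ with*
$$d_K(1_{Y=i})\le\varepsilon,\qquad|\mu(B\cap\{Y=i\})-\mu(B)/n|\le\varepsilon$$
*for all $i$ and all the given events.*

*(c) If $\Gamma_K$ is not solvable, there is $c>0$ with $d_K(\Psi)^2\ge c\operatorname{Var}\Psi$ for all $\Psi$.*

*Proof.* The closed set $H\setminus\Gamma_K$ misses the compact set $K^{-1}K$. So $K$ has a compact neighbourhood $U$ such that $L=H\cap K^{-1}U$ lies in $\Gamma_K$. With $a$ as in (5), we have near $K$
$$Q(a\Psi)(g)-\Psi=\int_Ha(g\gamma)\,(\Psi\circ\gamma^{-1}-\Psi)\,d\gamma.$$
For $g\in K$, only $\gamma\in L$ contributes to this integral or to its derivative. By Theorem 2,
$$d_K(\Psi)\le c_K\int_L\|\Psi\circ\gamma-\Psi\|\,d\gamma.\tag{6}$$

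Conversely, for each $\gamma\in\Gamma_K$ there is $c_\gamma$, independent of $\Psi$, with
$$\|\Psi\circ\gamma-\Psi\|\le c_\gamma\,d_K(\Psi).\tag{7}$$
It suffices to check generators. If $\gamma=g^{-1}g'$ with $g,g'\in K$, then $F^\sharp(g')=F^\sharp(g)\circ\gamma$, and $c_\gamma=2$ works. If $\gamma=e^B$ with $B$ in the Lie algebra of $H$, fix $g\in K$. The curve $F^\sharp(ge^{rB})=F^\sharp(g)\circ e^{rB}$ has constant speed, at most $|gB|\,\|F^\sharp-\Psi\|_K$. So $c_\gamma=2+|gB|$ works.

Now (a) follows from (6) and (7). Part (b) follows from (6), Lemma 3 and Cauchy–Schwarz. Part (c) follows from (7) and Lemma 2. ∎

**A universal range.** One range of views works for all textures that are not equiaffine.

**Proposition 1.** *If $\mu$ is not equiaffine and $\kappa\le1.14$ on $K$, then $\Gamma_K$ is solvable.*

*Proof.* Let $\bar H$ be the closure of the image of $H$ in $\mathrm{PSL}_2(\mathbb R)$. The kernel of this projection is central.

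If $\dim\bar H=3$, the closed subgroup $H\cap\mathrm{SL}_2(\mathbb R)$, which $H$ normalizes, is normal in $\mathrm{SL}_2(\mathbb R)$. Being proper, it lies in $\{\pm I\}$. It contains $[H,H]$, so $H$ is solvable.

If $\dim\bar H$ is $1$ or $2$, then $\bar H$ normalizes a subalgebra conjugate to the rotational, diagonal, strictly triangular or triangular one. All these normalizers are solvable.

In the remaining case $\bar H$ is discrete. Yamada's theorem [16] states that, in any discrete subgroup of $\mathrm{PSL}_2(\mathbb R)$, the elements that move a given point of the hyperbolic plane by less than $0.2628$ generate a cyclic or infinite dihedral group. In the upper half-plane, $\operatorname{dist}(i,gi)=\log\kappa(g)$. The elements of $K^{-1}K$ therefore move $i$ by at most $2\log1.14<0.2621$. The identity component of $H$ has trivial image, so the image of $\Gamma_K$ is solvable, and hence so is $\Gamma_K$. ∎

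**Equiaffine textures.** Write $D_j\Psi=\frac d{dr}\Psi\circ e^{rE_j}|_{r=0}$ when this derivative exists in $L^2(\mu)$.

**Proposition 2.** *If $\mu$ is equiaffine, then $\operatorname{Var}\Psi\le\|D_1\Psi\|^2+\|D_2\Psi\|^2$.*

*Proof.* Let $N\subset\mathbb R^2$ be a Borel null set. For $k\ne0$, the set of $\gamma\in\mathrm{SL}_2(\mathbb R)$ with $\gamma^{\mathsf T}k\in N$ is Haar-null. By (2) and Fubini, $S_{\Psi\circ\gamma}(N)=0$ for almost every $\gamma$. By (1) this quantity is continuous in $\gamma$, so $S_\Psi(N)=0$. Thus $S_\Psi=u_\Psi^2\,dk$ for some $u_\Psi\ge0$.

Applying (1) to finer and finer dyadic squares gives $\|u_\Psi-u_{\Psi'}\|_2\le\|\Psi-\Psi'\|$. By (2),
$$\|u_\Psi\circ e^{-rE_j}-u_\Psi\|_2\le\|\Psi\circ e^{rE_j}-\Psi\|.$$
Divide by $r$ and let $r\downarrow0$. The distribution $E_jk\cdot\nabla u_\Psi$ is then in $L^2$, with norm at most $\|D_j\Psi\|$. The vectors $E_1k$ and $E_2k$ are orthogonal and have length $|k|$, so
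$$\int|k|^2|\nabla u_\Psi|^2\le\|D_1\Psi\|^2+\|D_2\Psi\|^2.$$
Now apply (3) with $\alpha=0$. ∎

**Proof of Theorem 1.**

*(a)* Write $g=\rho\bar g$ with $\rho=\sqrt{\det g}$. Fix $t$ and put $\Psi=Z_t\circ(\rho_tI)$. The curve $r\mapsto g_r\bar g_t^{-1}$ passes through $\rho_tI$ at $r=t$ with velocity $\rho_tA_t$, and composition with $\bar g_t^{-1}$ is an isometry. Hence
$$\Big\|\frac d{dt}(Z_t\circ g_t)\Big\|=\|\Theta+s_1D_1\Psi+s_2D_2\Psi\|,$$
where $\Theta$ depends only on $(t,\rho_t,\delta,\omega)$ and includes the change of the weights.

Conjugating $A_t$ by a rotation of angle $\theta$ fixes $\delta$ and $\omega$, and turns $(s_1,s_2)$ by $2\theta$. Averaging over $\theta$ removes the cross terms. Proposition 2 then gives
$$\mathbb E\Big\|\frac d{dt}(Z_t\circ g_t)\Big\|^2\ge\mathbb E\Big[\frac{s_1^2+s_2^2}2\operatorname{Var}\Psi\Big]=\frac{s^2}2\,\mathbb E\operatorname{Var}(Z_t\circ g_t).$$
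Integration in time proves the inequality.

For sharpness, choose a nonconstant channel $C_1$. Its Bochner–Schwartz spectral measure is $\mathrm{SL}_2(\mathbb R)$-invariant and has no atom at $0$. So $\operatorname{Var}\langle C_1,\varphi\rangle=c\int\varphi^2$ with $c>0$. A dilation changes $c$, and therefore $H=\mathrm{SL}_2(\mathbb R)$.

For a radial test function $\varphi$, the map $u(g)=\langle C_1,\varphi\circ\bar g\rangle$ belongs to $\mathcal E$. It has constant mean and variance $c\int\varphi^2$, and
$$\Big\|\frac d{dt}u(g_t)\Big\|^2=c\,\frac{s_1^2+s_2^2}2\int|z|^2|\nabla\varphi|^2.$$
By the sharpness of (3), the resulting ratio $\mathcal M/\mathcal V$ can be made arbitrarily close to $s^2/2$. For area-preserving motions, $u$ is the response of a linear filter. For any motion, Theorem 2 approximates it by two-layer networks.

*(b)* Let $K$ be a compact set containing all the views, with $\kappa\le1.14$ on $K$ unless $H$ is solvable. Then $\Gamma_K$ is solvable, by Proposition 1 or by assumption. Choose $b$ so large that $\sigma(be_i)$ is close to the basis vector $e_i$.

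Theorem 3(b) gives a nearly uniform label $Y$ and a two-layer network with $\|Z^\sharp-be_Y\|_K$ as small as we wish. Since $\dot g_t$ is bounded, $\mathcal M(Z)$ is small. In every view, $\Phi\circ g$ is close in $L^2$ to $e_Y$, whose variance $1-\sum_i\mu(Y=i)^2$ is close to $1-1/n$.

If the pixel values have finite variance, some channel of $C(0)$ is a nonconstant $H$-invariant element of $L^2(\mu)$. Lemma 2 then shows that $H$ is solvable.

*(c)* Place Dirac masses with independent random signs on a uniformly shifted lattice. This is a texture, and in a basis of the lattice its symmetry group is $\mathrm{SL}_2(\mathbb Z)$. If $M$ is the Gram matrix of the basis, then
$$\kappa(\gamma)+\kappa(\gamma)^{-1}=\operatorname{tr}(M^{-1}\gamma^{\mathsf T}M\gamma).\tag{8}$$
Take
$$M=\begin{pmatrix}4&1\\1&4\end{pmatrix},\qquad\gamma_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\gamma_2=\begin{pmatrix}0&-1\\1&1\end{pmatrix}.$$
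The two matrices $\gamma_j$ generate $\mathrm{SL}_2(\mathbb Z)$. For both, the trace in (8) is $34/15$, so $\kappa(\gamma_j)=5/3$.

Let $K_r=\{g\in\mathrm{SL}_2(\mathbb R):\kappa(g)\le r\}$. By the singular value decomposition, $K_r$ is connected by smooth paths and $K_r^{-1}K_r=K_{r^2}$. For $r=\sqrt{5/3}$ we can therefore choose a deterministic motion in $K_r$ that visits, for each $j$, two views $g$ and $g\gamma_j$.

For a two-layer network and $\Psi=Z\circ g_0$, Cauchy–Schwarz gives $\sup_t\|Z\circ g_t-\Psi\|\le c\sqrt{\mathcal M(Z)}$. Hence $\|\Psi\circ\gamma_j-\Psi\|\le2c\sqrt{\mathcal M(Z)}$. If the conclusion of (b) held, these quantities could tend to zero while, by (4), $\operatorname{Var}\Psi$ stayed bounded below. Lemma 2, applied to a component of $\Psi$, would make $\mathrm{SL}_2(\mathbb Z)$ solvable. ∎

## 6. Neural interpretation

**Collapse of the cognitive action.** Theorem 1 locates the weight at which the action stops rewarding information.

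**Theorem 4.** *Let $n\ge2$. In the setting of Theorem 1(a), every feature satisfies*
$$\mathcal A(Z)\ge\big(\lambda_Ms^2-\tfrac12\big)\,\mathcal V(\Phi),$$
*and constant features are global minimizers if and only if $\lambda_Ms^2\ge\frac12$. In the setting of Theorem 1(b), $\inf\mathcal A=-\frac12(1-\frac1n)$ for every $\lambda_M\ge0$.*

*Proof.* The inequality follows from Theorem 1(a) and (4), and constants have action zero. Suppose that $\lambda_Ms^2<\frac12$. By sharpness there is $F\in\mathcal T$ with $\lambda_M\mathcal M(F)<\frac14\mathcal V(F)$. Take $Z=(\varepsilon F,-\varepsilon F,-b,\dots,-b)$ and $p=(2+(n-2)e^{-b})^{-1}$. Expanding the softmax gives
$$\mathcal A(Z)=\varepsilon^2\big(\lambda_M\mathcal M(F)-p^2\mathcal V(F)\big)+o(\varepsilon^2),$$
which is negative for large $b$ and small $\varepsilon$. The last statement follows from Theorem 1(b). ∎

The parsimony terms of [1] are nonnegative and vanish at zero weights, so adding them cannot prevent the collapse.

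**Single layers.** Linear activations can pay a price that two layers avoid.

**Proposition 3.** *Let $0<\alpha<2$, and let $\mu$ be the centred scalar Gaussian texture with power spectrum $|k|^{-\alpha}$. Consider an area-preserving isotropic motion with strain rate $s$ and $\kappa(g_t)\le\kappa_0$. Every linear layer $Z_t=\langle C,\varphi_t\rangle+b_t$ with smoothly varying weights satisfies*
$$\mathcal M(Z)\ge\kappa_0^{-\alpha}\Big(1-\frac\alpha2\Big)^2\,\frac{s^2}2\,\mathcal V(Z).$$
*In contrast, the conclusion of Theorem 1(b) holds for every $\kappa_0$.*

*Proof.* The spectrum of $gC$ is $\det g\,|g^{\mathsf T}k|^{-\alpha}$. So $H=\mathrm{SO}(2)$, which gives the last statement.

For the views in question, this spectrum lies between $\kappa_0^{-\alpha/2}|k|^{-\alpha}$ and $\kappa_0^{\alpha/2}|k|^{-\alpha}$. The variance of the activation is the integral of $|\hat\varphi_t|^2$ against it. The variance of its derivative along the flow is the integral of $|\partial_t\hat\varphi_t-A_t^{\mathsf T}k\cdot\nabla\hat\varphi_t|^2$ against it. By isotropy,
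$$\mathbb E|\partial_t\hat\varphi_t-A_t^{\mathsf T}k\cdot\nabla\hat\varphi_t|^2\ge\frac{s^2}2|k|^2|\nabla\hat\varphi_t|^2.$$
Now apply (3) and integrate in time. ∎

**Non-affine flows.** Let $X_t$ be any smooth family of orientation-preserving diffeomorphisms of the plane. Let it carry a texture of grain $\epsilon$, so that the colour at $X_t(y)$ is $C(y/\epsilon)$. Shrink the filters of a fixed network by the same factor.

**Proposition 4.** *Compute $\mathcal M$ and $\mathcal V$ along the trajectories $X_t(y)$, with $y$ uniform in a bounded region. As $\epsilon\to0$, they converge to their values for the motion $g_t=DX_t(y)$.*

*Proof.* The activation at $X_t(y)$ is $Z(\chi_{t,y,\epsilon}\tau_{y/\epsilon}C)$, where
$$\chi_{t,y,\epsilon}(z)=\frac{X_t(y+\epsilon z)-X_t(y)}\epsilon=\int_0^1DX_t(y+r\epsilon z)\,z\,dr.$$
Stationarity removes $\tau_{y/\epsilon}$. The family $\chi$ is smooth through $\epsilon=0$, where it equals $DX_t(y)$. Lemma 1 gives the convergence, for $Z$ and for $\sigma(Z)$. ∎

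So Theorem 1(b) extends to smooth deformations of sufficiently fine textures, with its hypothesis imposed on $DX_t$. For the two basic equiaffine textures, one can compare networks with linear filters without taking any limit.

**Proposition 5.** *Let $\mu$ be white noise or the Poisson process of unit intensity. To each $\Psi\in L^2(\mu)$ one can associate a linear filter $L_\Psi$, with square-integrable kernel, the same variance and no larger receptive field, so that*
$$\|L_\Psi\circ\chi-L_{\Psi'}\circ\chi'\|\le\|\Psi\circ\chi-\Psi'\circ\chi'\|$$
*for all $\Psi,\Psi'$ and all area-preserving diffeomorphisms $\chi,\chi'$.*

*Proof.* The chaos expansion [17] writes $\Psi-\int\Psi\,d\mu=\sum_{j\ge1}I_j(f_j)$, with symmetric kernels and $\operatorname{Var}\Psi=\sum j!\|f_j\|_2^2$. The kernels vanish unless all their arguments lie in the receptive field. Set
$$u_\Psi(z)=\Big(\sum_jj!\,\|f_j(z,\cdot)\|_2^2\Big)^{1/2},\qquad L_\Psi=I_1(u_\Psi).$$
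Then $\|u_\Psi\|_2^2=\operatorname{Var}\Psi$ and $u_{\Psi\circ\chi}=u_\Psi\circ\chi$. The triangle inequality at each $z$ gives $\|u_\Psi-u_{\Psi'}\|_2\le\|\Psi-\Psi'\|$. Since $I_1$ is an isometry, the claim follows. ∎

## 7. Motion invariance in the light of the theory

*Q1: Does motion invariance have a price that no network can avoid?*
For isotropic motions with $\kappa\le1.14$, it does exactly when the texture is equiaffine. The price is then the same for all such textures, and the action collapses at $\lambda_M=1/(2s^2)$. Equiaffine textures have detail at arbitrarily fine scales, and we do not claim that they explain the particular experiments of [1].

*Q2: What does motion invariance enforce?*
On a fixed texture, and with no limit on the size of the network, it enforces invariance under $\Gamma_K$ and nothing else (Theorem 3(a)). If $H=\mathrm{SO}(2)$, it amounts to rotation invariance. If $H$ is trivial, every square-integrable function of the image can be made approximately motion invariant.

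The features obtained can also carry context. When pixel values exist they are themselves invariant, but Theorem 3(b) provides labels that are nearly independent of any fixed quantization of them.

*Q3: Does invariance to small motions extend to large deformations?*
Informative invariant features exist over every compact range when $H$ is solvable. Otherwise there can be a threshold. For signed dots on the square lattice, the trace in (8) is $2$ for the four rotations and at least $3$ otherwise, with equality for the elementary shears. So $\Gamma_{K_r}$ is finite for $r<(1+\sqrt5)/2$, and it is all of $\mathrm{SL}_2(\mathbb Z)$ from that value on. By Theorem 3, arbitrarily accurate informative invariance over $K_r$ is possible exactly below the golden ratio.

*Q4: Should every layer be invariant?*
Requiring this can lose all the information. In the setting of Proposition 3, inequality (4) shows that an optimal first layer is uninformative once $\lambda_M$ is large enough, and later layers then receive nothing. A two-layer network penalized only at its output approaches the maximal information for the same $\lambda_M$. The lower bound for one layer vanishes as $\alpha\to2$, the exponent usually associated with natural images [18].

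## Conclusion

For stationary ergodic textures under affine motion, the conflict between information and motion invariance is governed by the symmetries of the texture. Invariance of its law under all area-preserving linear maps gives an exact cost under isotropic motion, whatever the architecture. Any departure from this symmetry removes the cost over a universal range of views.

The positive results are existence statements. They do not bound the size of the networks, account for parsimony, or show that the learning equations of [1] find them. The best universal axis ratio, which lies between $1.14$ and $\sqrt{5/3}$, also remains to be determined.

## Appendix A. Regularity of networks

We prove Lemma 1 by induction on the layers. For a linear filter,
$$\langle\chi_pC,\varphi\rangle=\langle C,(\varphi\circ\chi_p)\det D\chi_p\rangle.$$
The test functions on the right depend smoothly on $p$. Their supports are locally bounded, because $\chi_p^{-1}(z)$ is jointly continuous. The continuity assumption on $\mu$ gives the claim.

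If $u(p)$ is $C^1$ into $L^2(\mu)$, so is $W(p)u(p)+b(p)$. If $f$ is $C^1$ with bounded gradient, dominated convergence shows that $f(u(p))$ has the continuous partial derivatives $\nabla f(u)\,\partial_ju$. This treats pointwise layers.

For a convolutional layer, $\tau_x\chi_pC=(\chi_p-x)C$. Apply the induction hypothesis with parameter $(p,x)$, and integrate against $w$. ∎

## Appendix B. Almost invariant labels

Almost invariant sets for amenable groups are a classical subject [19]. We prove Lemma 3 directly, using the correlated sampling of Kleinberg and Tardos [20].

**Orbits are null.** A countable family of test functions generates the $\sigma$-algebra and embeds $\Omega$ in $\mathbb R^{\mathbb N}$. A $G$-orbit $O$ has $\sigma$-compact image, so it is measurable. Suppose that $\mu(O)>0$.

By stationarity and Fubini, there is $C$ for which $\{x:\tau_xC\in O\}$ has positive area. After a translation, we may assume $C\in O$. For each such $x$ there is $g$ with $C(x+g\,\cdot)=C$. So the closed group of affine maps preserving $C$ has a two-dimensional orbit through $0$. Its Lie algebra contains affine vector fields $V_1,V_2$ that are independent at $0$. From $V_j\cdot\nabla C=0$ we get $\det(V_1,V_2)\,\nabla C=0$. Thus the gradient of every element of $O$ is supported in the zero set of a nonzero polynomial of degree at most two.

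On the other hand, $\mu$ is ergodic and not a point mass, so some $\langle\partial_jC,\varphi\rangle$ is nonzero with positive probability. By the ergodic theorem, the set $\{x:\langle\tau_x\partial_jC,\varphi\rangle\ne0\}$ almost surely has positive density. For $C\in O$ it lies within a bounded distance of a conic, and so has density zero. This contradiction proves $\mu(O)=0$.

**Spreading along orbits.** Solvable groups are amenable. By Reiter's condition [21, App. G], for each $\eta>0$ there is a probability measure $\pi$ on $\Gamma$ whose right translates by elements of $L$ are within $\eta$ of it in total variation norm. Let $\nu_C$ be the law of $lC$ for $l\sim\pi$. Then $\|\nu_{\gamma C}-\nu_C\|\le\eta$ for $\gamma\in L$.

For a finite partition $\mathcal P$ of $\Omega$, set
$$o(C,C')=\sum_{P\in\mathcal P}\min\{\nu_C(P),\nu_{C'}(P)\}.$$
Since orbits are null, $\nu_C$ and $\nu_{C'}$ are mutually singular for each $C$ and almost every $C'$. For such pairs, $o(C,C')\to0$ along a refining sequence of partitions that generates the $\sigma$-algebra. By dominated convergence we can fix $\mathcal P$ with $\iint o\,d\mu\,d\mu\le\eta$.

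**Random labels.** Draw independent triples $(P_j,U_j,\ell_j)$, $j\ge1$, uniformly from $\mathcal P\times[0,1]\times\{1,\dots,n\}$. Let $j(C)$ be the first index with $U_j<\nu_C(P_j)$. Almost surely it is finite for every $C$, because some cell has $\nu_C$-mass at least $1/|\mathcal P|$. Put $Y(C)=\ell_{j(C)}$.

Considering the first index accepted by either of two images gives
$$\Pr\big(j(C)=j(C')\big)=\frac{o(C,C')}{2-o(C,C')}.$$
This is at most $o(C,C')$, and its complement is at most $2-2o(C,C')\le\|\nu_C-\nu_{C'}\|$. The labels $\ell_j$ are uniform, independent of each other and independent of the selected indices. Averaging over the triples, we obtain
$$\mathbb E\int_L\mu(Y\circ\gamma\ne Y)\,d\gamma\le\eta\int_Ld\gamma,\qquad\mathbb E\Big|\mu(B\cap\{Y=i\})-\frac{\mu(B)}n\Big|^2\le\iint o\,d\mu\,d\mu\le\eta.$$
For small $\eta$, Markov's inequality gives a realization that meets all the finitely many requirements. ∎
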